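\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The least attainable discrepancy]{The least attainable discrepancy for equations with almost $\sigma$-inverse monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Equations $F(u)=f$ are considered in which $F$ is $\sigma$-inverse monotone up to a defect $\delta$, that is, $I-2\sigma F$ increases distances by at most $2\sigma\delta$. In an infinite-dimensional Hilbert space the worst-case value of $\inf_u\|F(u)+au-f\|$, $a>0$, is found exactly. It equals
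$\frac\delta2\big[(1+2\sigma a)\ln(1+\frac1{\sigma a})\big]^{1/2}$.
For $a=0$ and problems with a bounded convex invariant set, the lowest threshold at which a discrepancy principle can always be satisfied is asymptotic to $\frac\delta2\sqrt{\ln(1/\delta)}$. An explicit scheme reaches any larger fixed multiple of this threshold in polynomially many steps. In $L^q(0,1)$ the threshold has order $\delta\ln^\kappa(1/\delta)$, where $\kappa=\max(1/q,1/2)$ for $q<\infty$ and $\kappa=1$ for $q=\infty$. It is reached at a cost that is optimal in order among span methods. For a solvable equation in a Hilbert space with an inexactly evaluated locally $\sigma$-inverse monotone operator, convergence to the minimal-norm solution is proved.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the equation
\begin{equation}\label{eq}
F(u)=f
\end{equation}
in a real Hilbert space $H$, and later in a real Banach space $X$. Let $\sigma>0$ and $\delta\ge0$. We call $F$ \emph{$\sigma$-inverse monotone with defect $\delta$} if
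\begin{equation}\label{defect}
\langle F(u)-F(v),u-v\rangle\ge\sigma\|F(u)-F(v)\|^2-\delta\|u-v\|-\sigma\delta^2
\end{equation}
for all $u,v$ in its domain. For $\delta=0$ this is the usual $\sigma$-inverse monotonicity. We call a map $T$ \emph{$\eps$-nonexpansive} if
\begin{equation}\label{ene}
\|Tu-Tv\|\le\|u-v\|+\eps .
\end{equation}
Squaring shows that \eqref{defect} is the same as \eqref{ene} for
\begin{equation}\label{FT}
Tu=u-2\sigma[F(u)-f],\qquad \eps=2\sigma\delta .
\end{equation}
In a Banach space we take \eqref{ene}, \eqref{FT} as the definition. The discrepancy $\|F(u)-f\|$ equals $\|u-Tu\|/(2\sigma)$, and we write
$$
\dis(T)=\inf_u\|u-Tu\|.
$$
A defect appears whenever the operator is computed inexactly. Errors of norm at most $\delta/2$ in the values of a $\sigma$-inverse monotone operator give \eqref{defect}. The computed operator need not be monotone or continuous.

Hoang \cite{H} studied the iteration
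\begin{equation}\label{hoang}
u_{n+1}=u_n-\gamma_n[F(u_n)+a_nu_n-f_\delta],\qquad \|f_\delta-f\|\le\delta,
\end{equation}
for an exactly known operator $F$ that is locally $\sigma$-inverse monotone, that is, $\sigma_R$-inverse monotone on each ball $B(0,R)$. He proved that the discrepancy reaches the threshold $C\delta^\zeta$, and for $\zeta<1$ he gave conditions for convergence to the minimal-norm solution. In \cite[Section 3.1]{H} he asked for an optimal choice of $\zeta$, and observed that one would like the threshold to be close to $\delta$. His analysis, like that of \cite{HR}, compares the approximations with the solution of
\begin{equation}\label{reg}
F(V)+aV=f_\delta,\qquad a>0 .
\end{equation}
We ask how low the threshold can be put when the error $\delta$ affects the inequality on which the method rests. In this situation \eqref{reg} may have no solution, and the first question is whether points of small discrepancy exist at all.

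Let us describe what is known. Let $R$ be the diameter of a convex set that $T$ maps into itself. For the Krasnosel'skii--Mann iteration with errors of size $\eps$, the bound of Bravo, Cominetti and Pavez-Sign\'e \cite{BCP} gives a residual of order $\sqrt{R\eps}$. Recently Lee \cite[Theorem 2]{L} obtained the order $R/n+\eps\ln n$ after $n$ steps of an inexact dual Halpern iteration, in any normed space. Maps with $\|Tu-Tv\|\le k\|u-v\|+\eps$, $k<1$, were studied by Phu and Truong \cite{PT}. For them $\dis(T)\le\eps/(1-k)$, and in finite dimensions there are bounds independent of $k$. The problem of estimating $\dis(T)$ in infinite dimensions goes back to Goebel \cite{G} for Lipschitz maps and to Kirk \cite{Ki} for H\"older maps. Benyamini and Sternfeld \cite{BS} showed that $\dis(T)$ can be positive for a Lipschitz self-map of a ball. To our knowledge, even the order of the worst case for \eqref{ene} has not been determined.

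We use the following scheme. Let $D$ be convex, $T:D\to D$, $u_0\in D$, $0<w\le\frac12$, $\rho=1-w$, and let $m\ge1$ be an integer. Put $v_n=u_0$ for $n<0$, and for $n\ge0$ put
\begin{equation}\label{scheme}
u_n=\rho^mu_0+\sum_{j=1}^m w\rho^{j-1}(A_jv)_n,\qquad v_n=Tu_n,
\end{equation}
where $(A_jv)_n=4^{-j}\sum_{h=1}^{4^j}v_{n-h}$. All iterates lie in $D$. This is a mean value iteration in the sense of Mann \cite{M}, with an anchor as in Halpern \cite{Ha}. Like \eqref{hoang}, it needs one value of $F$ per step and no derivatives. Unlike \eqref{hoang}, it averages the earlier values over $m$ time scales.

The main results are the following.
\begin{enumerate}
\item Every self-map $T$ of a bounded convex subset of $H$ satisfies
\begin{equation}\label{master}
\dis(T)^2\le\frac12\int_0^1\Lambda_T(\theta)\,d\theta,\quad
\Lambda_T(\theta)=\sup_{u,v}\Big(\|Tu-Tv\|^2-\frac{\|u-v\|^2}{\theta^2}\Big),
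\end{equation}
and \eqref{scheme} comes arbitrarily close to this bound (Theorem \ref{thm1}). If $\dim H=\infty$, the bound is exact for a large class of moduli of continuity (Theorem \ref{thm2}).
\item In particular, if $\dim H=\infty$ and $a>0$, then
\begin{equation}\label{exact}
\sup_F\ \inf_{u\in H}\|F(u)+au-f\|=\frac\delta2\sqrt{(1+2\sigma a)\ln\Big(1+\frac1{\sigma a}\Big)},
\end{equation}
where $F$ runs over all maps $H\to H$ satisfying \eqref{defect} (Corollary \ref{cor}). For \eqref{eq} itself, with a bounded convex invariant set, the critical threshold is $\frac\delta2\sqrt{\ln(1/\delta)}$ (Theorem \ref{thm3}). So for small $\delta$ every threshold $C\delta^\zeta$ with $\zeta<1$ can be reached, while no threshold $C\delta$ can be guaranteed by any method.
\item In a $p$-uniformly smooth space, $n\ge2$ evaluations of an $\eps$-nonexpansive self-map of a convex set of diameter $R$ give a residual $O(R/n+\eps\ln^{1/p}n)$ (Theorem \ref{thm4}). This yields a convergent regularization method for inexactly evaluated locally $\sigma$-inverse monotone operators (Theorem \ref{thm5}).
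\item The power of the logarithm is sharp in every $L^q(0,1)$, $1\le q\le\infty$ (Theorem \ref{thm6}). In $\ell^\infty$, methods that stay in the span of the computed values cannot avoid the logarithm in Lee's bound, even for inexact evaluation of a nonexpansive map (Theorem \ref{thm7}).
\end{enumerate}

Apart from Theorem \ref{thm7}, the lower bounds concern the whole class \eqref{defect}. We do not claim them for the narrower class of small perturbations of exactly inverse monotone operators, or for errors in $f$ alone.

\section{Auxiliary results}

The letter $c$ denotes positive absolute constants, which may change from line to line. We use two elementary facts. First,
\begin{equation}\label{int}
\int_0^1\Big(b^2-\frac{a^2}{\theta^2}\Big)_+d\theta=(b-a)_+^2,\qquad a,b\ge0 .
\end{equation}
Second, comparison with two geometric series gives
\begin{equation}\label{geo}
\sum_j\min(y_j,y_j^{-1})\le4\qquad\text{if } y_j\ge2y_{j+1}>0\text{ for all }j .
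\end{equation}

The first lemma describes the scheme \eqref{scheme} in the frequency variable. Put
$$
\theta_j=1-\rho^j,\qquad w_j=w\rho^{j-1}=\theta_j-\theta_{j-1},\qquad
\alpha_j(\omega)=4^{-j}\sum_{h=1}^{4^j}e^{-\mathrm ih\omega},
$$
$$
\Theta=\sum_{j=1}^mw_j\alpha_j,\qquad
P=\sum_{j=1}^mw_j(1-\re\alpha_j)\Big(1-\frac{|\Theta|^2}{\theta_j^2}\Big).
$$

\begin{lemma}\label{lem1}
There is an absolute constant $w_*\in(0,\frac14]$ such that, for $0<w\le w_*$, $m\ge1$ and $|\omega|\le\pi$,
\begin{equation}\label{mult}
|1-\Theta(\omega)|^2\le(1+cw)\big(P(\omega)+\rho^{2m}/w\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $w\le\frac14$ and fix $\omega$. Let $l\in\{0,\dots,m\}$ be the number of indices $j\in\{1,\dots,m\}$ with $4^j|\omega|\le1$. Put $e_j=\alpha_j-1$ for $j\le l$ and $e_j=\alpha_j$ for $j>l$. Since $|1-\alpha_j|\le4^j|\omega|$ and $|\alpha_j|\le\pi/(4^j|\omega|)$, we have
$$
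|e_j|\le13\cdot4^{-|j-l|}.
$$
Also $w_j\le2w\rho^{\min(j,l)}$ and $\rho^{\min(j,l)}\le(4/3)^{|j-l|}\rho^l$. From $\Theta-\theta_l=\sum_jw_je_j$ we get
\begin{equation}\label{m1}
|\Theta-\theta_l|\le cw\rho^l .
\end{equation}
Since $1-\theta_l=\rho^l$ and $w\le\theta_{l+1}$, it follows that
\begin{equation}\label{m2}
|1-\Theta|^2\le(1+cw)\rho^{2l},\qquad |\Theta|^2\le\theta_l^2+cw\rho^l\theta_{l+1}.
\end{equation}

Write $P=P_1-P_2$, where
$$
P_1=\sum_{j>l}w_j\Big(1-\frac{|\Theta|^2}{\theta_j^2}\Big),\qquad
P_2=\sum_{j=1}^mw_j(\re e_j)\Big(1-\frac{|\Theta|^2}{\theta_j^2}\Big).
$$
Comparing sums with integrals gives
$$
\sum_{j>l}w_j\Big(1-\frac{\theta_l^2}{\theta_j^2}\Big)\ge\int_{\theta_l}^{\theta_m}\Big(1-\frac{\theta_l^2}{\theta^2}\Big)d\theta
=\frac{(\theta_m-\theta_l)^2}{\theta_m}\ge(\rho^l-\rho^m)^2
$$
and
$$
\theta_{l+1}\sum_{j>l}\frac{w_j}{\theta_j^2}\le\frac{w_{l+1}}{\theta_{l+1}}+\theta_{l+1}\int_{\theta_{l+1}}^1\frac{d\theta}{\theta^2}\le2\rho^l .
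$$
By \eqref{m2}, therefore, $P_1\ge(\rho^l-\rho^m)^2-cw\rho^{2l}$.

To estimate $P_2$, put $d=|j-l|$. We have $\theta_j\ge w$ and $|\theta_j-\theta_l|\le dw\rho^{\min(j,l)}$. With \eqref{m1} this gives
$$
\Big|1-\frac{|\Theta|}{\theta_j}\Big|\le c(1+d)\rho^{\min(j,l)},\qquad
\Big|1-\frac{|\Theta|^2}{\theta_j^2}\Big|\le c(1+d)^2\rho^{\min(j,l)} .
$$
Hence $|P_2|\le cw\rho^{2l}\sum_{d\ge0}(1+d)^2(4/9)^d\le cw\rho^{2l}$.

Finally $2\rho^l\rho^m\le w\rho^{2l}+\rho^{2m}/w$, so $P+\rho^{2m}/w\ge(1-cw)\rho^{2l}$. Together with \eqref{m2} this proves \eqref{mult} for small $w$.
\end{proof}

The next lemma constructs the extremal maps. A \emph{Bernstein function} is a finite function on $[0,\infty)$ of the form
\begin{equation}\label{bern}
\psi(x)=\psi(0)+\beta x+\int_{(0,\infty)}(1-e^{-\lambda x})\,d\nu(\lambda),
\end{equation}
where $\psi(0),\beta\ge0$ and $\nu$ is a positive measure. It is continuous, nondecreasing and concave, and $\beta=\lim_{x\to\infty}\psi(x)/x$. The powers $x^\alpha$, $0<\alpha\le1$, are examples. By a theorem of Schoenberg \cite{Sch}, if $\psi(0)=0$ and $H$ is separable, then there is a map $\Psi$ from $H$ into a Hilbert space with
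\begin{equation}\label{sch}
\|\Psi u-\Psi v\|^2=\psi(\|u-v\|^2),\qquad\Psi0=0 .
\end{equation}
For $\beta<1$ we define the finite quantities
$$
\Lambda_\psi(\theta)=\sup_{x\ge0}\big(\psi(x)-x/\theta^2\big),\quad0<\theta\le1,\qquad
\mathcal I(\psi)=\frac12\int_0^1\Lambda_\psi(\theta)\,d\theta .
$$
We combine $\Psi$ with a shift, as in Kakutani's map without fixed points \cite{Ka}.

\begin{lemma}\label{lem2}
Let $\dim H=\infty$, and let $\psi$ be a Bernstein function with $\psi(0)=0$ and $\beta<1$. There is a map $T:H\to H$ such that, for all $u,v\in H$,
\begin{gather}
\|Tu-Tv\|^2\le\psi(\|u-v\|^2),\qquad\|Tu\|^2\le\tfrac12\Lambda_\psi(1)+\psi(\|u\|^2),\label{x1}\\
\|u-Tu\|^2\ge\mathcal I(\psi).\label{x2}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that $H$ is separable. Otherwise we construct $T$ on a separable closed subspace and compose it with the orthogonal projection.

Write $H=\bigoplus_{n\ge0}Z_n$ with every $Z_n$ infinite-dimensional, and put $H_n=\bigoplus_{j<n}Z_j$. Let $\Psi$ satisfy \eqref{sch}, and let $Y_n$ be the closed linear span of $\Psi(H_n)$. Thus $H_0$ and $Y_0$ are trivial. Since $\Psi$ is continuous, it takes values in the separable space $Y=\overline{\bigcup Y_n}$. Choose a linear isometry $U:Y\to H$ that maps $Y_{n+1}\ominus Y_n$ into $Z_{n+1}$ for every $n\ge0$. Choose $e\in Z_0$ with $\|e\|^2=\frac12\Lambda_\psi(1)$, and put
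$$
Tu=e+U\Psi u .
$$
Then \eqref{x1} holds with equalities.

Fix $u$. Let $a_n$ and $b_n$ be the norms of the components of $u$ and $Tu$ in $Z_n$. Put $x_n=\sum_{j\ge n}a_j^2$ and $\varphi(x)=\frac12\psi(2x)$. We claim that
\begin{equation}\label{tail}
\sum_{j>n}b_j^2=\dist(\Psi u,Y_n)^2\ge\varphi(x_n),\qquad n\ge0 .
\end{equation}
The equality follows from the choice of $U$. For the inequality, write $u=h+g_1$ with $h\in H_n$ and $g_1\perp H_n$. Complete $g_1$ to an orthogonal sequence $g_1,g_2,\dots$ in $H_n^\perp$ with $\|g_i\|^2=x_n$. For $v\in H_n$ the numbers $\|h+g_i-v\|$ do not depend on $i$. By \eqref{sch} and polarization, the vectors $\Psi(h+g_i)$ have the same norm and the same projection onto $Y_n$. Their components $z_i$ orthogonal to $Y_n$ therefore have the common norm $d=\dist(\Psi u,Y_n)$, and $\|z_i-z_j\|^2=\psi(2x_n)$ for $i\ne j$. Hence
$$
0\le\|z_1+\dots+z_N\|^2=Nd^2+N(N-1)\big(d^2-\varphi(x_n)\big).
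$$
Letting $N\to\infty$ proves \eqref{tail}.

For $0<\theta\le1$ put $S(\theta)=\sum_n(b_n^2-a_n^2/\theta^2)_+$. We show that
\begin{equation}\label{Sth}
S(\theta)\ge\varphi(x)-x/\theta^2\qquad\text{for all }x>0 .
\end{equation}
If $x\le x_0$, choose $n$ with $x_{n+1}<x\le x_n$. Summing over $j>n$ and using \eqref{tail}, we get $S(\theta)\ge\varphi(x_n)-x_{n+1}/\theta^2$, which implies \eqref{Sth}. If $x>x_0$, summing over all $n$ gives
$$
S(\theta)\ge\|e\|^2+\psi(x_0)-x_0/\theta^2 .
$$
Since $\psi$ is concave and $\psi(0)=0$,
$$
\varphi(x)\le\varphi(x_0)+\varphi(x-x_0)\le\psi(x_0)+(x-x_0)+\|e\|^2,
$$
and \eqref{Sth} follows again.

By \eqref{Sth}, $S(\theta)\ge\frac12\Lambda_\psi(\theta)$. Now \eqref{int} gives
$$
\|u-Tu\|^2\ge\sum_n(b_n-a_n)_+^2=\int_0^1S(\theta)\,d\theta\ge\mathcal I(\psi).
$$
\end{proof}

In the rest of this section $X$ is a Banach space such that, for some $p\in[1,2]$ and $K\ge1$,
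\begin{equation}\label{smooth}
\tfrac12\big(\|x+h\|^p+\|x-h\|^p\big)\le\|x\|^p+K^p\|h\|^p,\qquad x,h\in X .
\end{equation}

\begin{remark}\label{remS}
Every Banach space satisfies \eqref{smooth} with $p=K=1$, and a Hilbert space satisfies it with $p=2$, $K=1$. For $L^q$ one may take $p=q$, $K=1$ if $1\le q\le2$, and $p=2$, $K=\sqrt{q-1}$ if $2\le q<\infty$; see \cite{BCL}. For $p>1$, condition \eqref{smooth} is called $p$-uniform smoothness.
\end{remark}

\begin{lemma}\label{lem3}
Let $D\subset X$ be convex, let $T:D\to D$ be $\eps$-nonexpansive, and let $\diam D\le2^m\eps$. Then the scheme \eqref{scheme} with $w=\frac12$ satisfies
\begin{equation}\label{holder}
\|v_{n+h}-v_n\|\le4\eps\sqrt h,\qquad h\ge0,\quad n\ge n_0:=(m+1)8^m .
\end{equation}
\end{lemma}

\begin{proof}
For positive integers $h,t$ one has the identity
\begin{equation}\label{swap}
\sum_{l=1}^{t}(v_{n+h-l}-v_{n-l})=\sum_{l=0}^{h-1}(v_{n+l}-v_{n+l-t}).
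\end{equation}
For integers $s\ge0$ and $0\le i\le m$, let $d_s(i)$ be the supremum of $\|v_{n+h}-v_n\|$ over $n\ge(s-1)4^m$ and $1\le h\le4^i$.

Let $n\ge s4^m$ and $1\le h\le4^i$. The difference $(A_jv)_{n+h}-(A_jv)_n$ is $4^{-j}$ times either side of \eqref{swap} with $t=4^j$. We use the left side for $j\le i$ and the right side for $j>i$. Since $\|v_{n+h}-v_n\|\le\eps+\|u_{n+h}-u_n\|$, we obtain
$$
d_{s+1}(i)\le\eps+(1-2^{-i})d_s(i)+\sum_{j=i+1}^m2^{-j}4^{i-j}d_s(j).
$$
The coefficients of $d_s$ on the right add up to at most $1-2^{-m}$. If $d_s(j)$ is replaced by $\frac32 2^j\eps$ for all $j$, the right side is at most $\frac32 2^i\eps$. Since $d_0(i)\le2^m\eps$, induction gives
$$
d_s(i)\le\tfrac32\,2^i\eps+(1-2^{-m})^s\,2^m\eps .
$$
For $s=(m+1)2^m$ this is at most $2^{i+1}\eps$. Taking the least $i$ with $h\le4^i$ proves \eqref{holder} for $h\le4^m$. For $h>4^m$ it follows from $\diam D\le2^m\eps$.
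\end{proof}

The bisection in the next proof is the usual way of combining smoothness with a dyadic martingale; cf.\ Pisier \cite{Pi}.

\begin{lemma}\label{lem4}
Under the assumptions of Lemma \ref{lem3} there is $n<2\cdot16^m$ with
$$
\|u_n-Tu_n\|\le41K\eps\,m^{1/p}.
$$
\end{lemma}

\begin{proof}
By \eqref{scheme},
$$
v_n-u_n=2^{-m}(v_n-u_0)+r_n,\qquad r_n=\sum_{j=1}^mr_n^j,\qquad r_n^j=2^{-j}\big(v_n-(A_jv)_n\big).
$$
The first term has norm at most $\eps$. Let $Q_0$ be the set of integers in $[n_0+4^m,n_0+2\cdot4^m)$. They are all less than $2\cdot16^m$. For an integer interval $Q\subset Q_0$, denote by $r_Q$ and $r_Q^j$ the means of $r_n$ and $r_n^j$ over $Q$.

Let $Q$ have $h$ elements. The vector $2^jr_n^j$ is the mean of $v_n-v_{n-t}$ over $1\le t\le4^j$. By \eqref{swap} and \eqref{holder}, the sum of $v_n-v_{n-t}$ over $n\in Q$ has norm at most $4t\eps\sqrt h$. Hence
\begin{equation}\label{mean}
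\|r_Q^j\|\le4\eps\,2^j/\sqrt h .
\end{equation}
In particular $\|r_{Q_0}\|\le8\eps$. By \eqref{holder} we also have $\|r_{n+h}^j-r_n^j\|\le8\eps\,2^{-j}\sqrt h$ for $n\in Q_0$.

Now let $Q$ consist of two halves $Q'$, $Q''$ with $h$ elements each. Then $r_{Q'}=r_Q+\Delta$ and $r_{Q''}=r_Q-\Delta$, where, by the last two estimates and \eqref{geo},
$$
\|\Delta\|\le4\eps\sum_j\min\big(2^j/\sqrt h,\ \sqrt h/2^j\big)\le16\eps .
$$
By \eqref{smooth}, on one of the halves the $p$-th power of the norm of the mean is at most $\|r_Q\|^p+(16K\eps)^p$. After $2m$ bisections of $Q_0$ we reach an index $n$ with $\|r_n\|\le8\eps+16K\eps(2m)^{1/p}$. This gives the assertion.
\end{proof}

The last lemma replaces the problem by one on a smaller set. Its repeated use follows the idea of recursive regularization in optimization; see Allen-Zhu \cite{AZ}.

\begin{lemma}\label{lem5}
Let $D\subset X$ be convex, $\diam D\le R$, $\eps>0$, and let $T:D\to D$ be $\eps$-nonexpansive. Let $\ell\ge1$ be an integer with $t:=2^{\ell+2}\eps/R\le\frac12$. For $x\in D$ put
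$$
T_xu=tx+(1-t)Tu,\qquad Jx=T_x^Mx,\qquad M=\lceil(\ell+2)/t\rceil .
$$
Apply \eqref{scheme} to $J$ with $w=\frac12$ and $m=\ell+2$. Let $x$ minimize $\|x-Jx\|$ among the first $2\cdot16^m$ iterates. This takes at most $c\,16^\ell R/\eps$ evaluations of $T$. Moreover, there is a convex set $D'\subset D$ such that $Jx\in D'$, $T_x(D')\subset D'$, $\diam D'\le2^{-\ell}R$, and
\begin{equation}\label{close}
\|T_xu-Tu\|\le cK\eps\,\ell^{1/p},\qquad u\in D'.
\end{equation}
\end{lemma}

\begin{proof}
Since $M\le2(\ell+2)/t\le R/\eps$, the bound on the number of evaluations holds. For all $x,x',u,v\in D$, induction on $n$ gives
\begin{align}
\|T_x^nx-T_{x'}^nx'\|&\le\|x-x'\|+\eps/t,\label{r1}\\
\|T_x^nu-T_x^nv\|&\le(1-t)^nR+\eps/t.\label{r2}
\end{align}
By \eqref{r1}, $J$ is $(\eps/t)$-nonexpansive. Since $R=2^m\eps/t$, Lemma \ref{lem4} shows that the chosen point $x$ satisfies $\|x-Jx\|\le41Km^{1/p}\eps/t$.

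Put $\chi(u)=\limsup_{n\to\infty}\|u-T_x^nx\|$ and $D'=\{u\in D:\chi(u)\le2\eps/t\}$. This set is convex, and its diameter is at most $4\eps/t=2^{-\ell}R$. It is invariant because $\chi(T_xu)\le(1-t)(\chi(u)+\eps)$. It contains $Jx$, by \eqref{r2} with $n=M$, because $(1-t)^MR\le\eps/t$. Finally, for $u\in D'$,
\begin{equation}\label{r3}
\|T_xu-Tu\|=\frac t{1-t}\|x-T_xu\|\le2t\Big(\|x-Jx\|+\frac{4\eps}t\Big),
\end{equation}
which proves \eqref{close}.
\end{proof}

\section{Main results}

\subsection{An iterative scheme and the exact threshold}

In the first proof we sum a two-point inequality over time lags and pass to the Fourier transform. This device is familiar from the multiplier method of Zames and Falb \cite{ZF}.

\begin{theorem}\label{thm1}
Let $D\subset H$ be nonempty and convex, $\diam D\le R$, and let $T:D\to D$ be an arbitrary map. Let $u_n$ be defined by \eqref{scheme} with $0<w\le w_*$. Then, for every $N\ge1$,
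\begin{equation}\label{ms}
\frac1N\sum_{n=0}^{N-1}\|u_n-Tu_n\|^2\le(1+c_1w)\bigg[\frac12\int_0^1\Lambda_T(\theta)\,d\theta+R^2\Big(\frac{4^m}N+\frac{\rho^{2m}}w\Big)\bigg],
\end{equation}
where $c_1$ is an absolute constant. In particular, \eqref{master} holds.
\end{theorem}

\begin{proof}
By translation we may assume that $u_0=0$, so that $\|v_n\|\le R$. Put $\tilde v_n=v_n$ for $0\le n<N$ and $\tilde v_n=0$ for all other integers $n$. Put $\tilde u=\sum_jw_jA_j\tilde v$. Then $\tilde u_n=u_n$ for $0\le n<N$. Using the complexification of $H$, define a measure on $[-\pi,\pi]$ by
$$
d\mu=\frac1{2\pi N}\Big\|\sum_n\tilde v_ne^{-\mathrm in\omega}\Big\|^2d\omega .
$$
By Parseval's identity its mass is at most $R^2$, and the left side of \eqref{ms} is at most $\int|1-\Theta|^2d\mu$. For $h\ge1$ and $0<\theta\le1$, the same identity gives
$$
\int|1-e^{\mathrm ih\omega}|^2\Big(1-\frac{|\Theta|^2}{\theta^2}\Big)d\mu
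=\frac1N\sum_{n\in\mathbb Z}\Big(\|\tilde v_{n+h}-\tilde v_n\|^2-\frac{\|\tilde u_{n+h}-\tilde u_n\|^2}{\theta^2}\Big).
$$
If both $n$ and $n+h$ lie in $[0,N)$, the term on the right is at most $\Lambda_T(\theta)$, which is nonnegative. If exactly one of them does, the term is at most $R^2$, and there are at most $2h$ such terms. The remaining terms are nonpositive. So the integral is at most $\Lambda_T(\theta)+2hR^2/N$.

Take $\theta=\theta_j$ and average over $1\le h\le4^j$. The average of $|1-e^{\mathrm ih\omega}|^2$ is $2(1-\re\alpha_j)$. Multiplying by $w_j/2$ and summing over $j$, we get
$$
\int P\,d\mu\le\frac12\sum_{j=1}^mw_j\Lambda_T(\theta_j)+\frac{4^mR^2}N\le\frac1{2\rho}\int_0^1\Lambda_T(\theta)\,d\theta+\frac{4^mR^2}N .
$$
The last step uses that $\Lambda_T$ is nondecreasing and that $\rho w_j=\theta_{j+1}-\theta_j$. Lemma \ref{lem1} now gives \eqref{ms}. Letting $N\to\infty$, then $m\to\infty$, and then $w\to0$, we obtain \eqref{master}.
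\end{proof}

\begin{theorem}\label{thm2}
Let $\dim H=\infty$, and let $\psi$ be a Bernstein function with $\lim_{x\to\infty}\psi(x)/x<1$. Then
\begin{equation}\label{formula}
\sup_T\,\dis(T)^2=\mathcal I(\psi),
\end{equation}
where the supremum is over all $T:H\to H$ with $\|Tu-Tv\|^2\le\psi(\|u-v\|^2)$. It does not change if only continuous maps are admitted.
\end{theorem}

\begin{proof}
Since $\|Tu\|\le\|T0\|+\psi(\|u\|^2)^{1/2}$, such a map leaves a large ball invariant. On this ball $\Lambda_T\le\Lambda_\psi$, so $\dis(T)^2\le\mathcal I(\psi)$ by Theorem \ref{thm1}.

Conversely, the functions
\begin{equation}\label{psiN}
\psi_N(x)=\psi(x)-\psi(0)e^{-Nx}
\end{equation}
are Bernstein functions that vanish at $0$ and increase to $\psi$ on $(0,\infty)$. By monotone convergence, $\mathcal I(\psi_N)\to\mathcal I(\psi)$. Lemma \ref{lem2} provides admissible continuous maps $T_N$ with $\dis(T_N)^2\ge\mathcal I(\psi_N)$.
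\end{proof}

\begin{corollary}\label{cor}
Let $\dim H=\infty$, $0<k<1$ and $\eps\ge0$. The supremum of $\dis(T)$ over all $T:H\to H$ with $\|Tu-Tv\|\le k\|u-v\|+\eps$ equals
\begin{equation}\label{rough}
\frac\eps2\sqrt{\frac1k\ln\frac{1+k}{1-k}}\,.
\end{equation}
Formula \eqref{exact} holds for all $a>0$ and $f\in H$.
\end{corollary}

\begin{proof}
The function $\psi(x)=(k\sqrt x+\eps)^2=\eps^2+2k\eps\sqrt x+k^2x$ is a Bernstein function. Maximizing a quadratic in $\sqrt x$ gives
\begin{equation}\label{Lrough}
\Lambda_\psi(\theta)=\frac{\eps^2}{1-k^2\theta^2}.
\end{equation}
Integration and Theorem \ref{thm2} give \eqref{rough}.

Now put $k=(1+2\sigma a)^{-1}$, $\gamma=2\sigma k$, and
$$
Tu=u-\gamma[F(u)+au-f]=k\big(u-2\sigma[F(u)-f]\big).
$$
Then $F$ satisfies \eqref{defect} if and only if $\|Tu-Tv\|\le k\|u-v\|+\gamma\delta$. Since $(1+k)/(1-k)=1+1/(\sigma a)$, formula \eqref{rough} with $\eps=\gamma\delta$, divided by $\gamma$, is \eqref{exact}.
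\end{proof}

\begin{remark}
The map $T$ in the last proof is one step of \eqref{hoang}, with the largest step size allowed in \cite{H}. Theorem \ref{thm2} also settles the H\"older case in Hilbert space. If $0<\alpha<1$, the supremum of $\dis(T)^2$ over all $T:H\to H$ with $\|Tu-Tv\|\le\|u-v\|^\alpha$ is
$$
\frac{(1-\alpha)^2}{2(1+\alpha)}\,\alpha^{\alpha/(1-\alpha)} .
$$
In general, \eqref{int} gives $2\mathcal I(\psi)=\psi(0)+\int_0^\infty(\sqrt{\psi'(x)}-1)_+^2dx$. Integrals of a similar form arise from orthogonal increments on many scales in Subag's work on spin glasses \cite{Su}.
\end{remark}

We turn to the discrepancy principle for \eqref{eq}. Given $\tau>0$, stop at the first index $n_\delta$ for which
\begin{equation}\label{DP}
\|F(u_{n_\delta})-f\|\le\frac{\tau\delta}2\sqrt{\ln\frac1\delta}\,.
\end{equation}

\begin{theorem}\label{thm3}
Fix $\sigma,R,\tau>0$. There is $\delta_0=\delta_0(\sigma,R,\tau)>0$ such that the following holds for $0<\delta<\delta_0$ and $f\in H$.

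{\rm(a)} Let $\tau>1$. Let $D\subset H$ be convex with $\diam D\le R$, let $F$ satisfy \eqref{defect} on $D$, and assume that the map \eqref{FT} sends $D$ into itself. Then, with $w$ and $m$ depending only on $\sigma,R,\tau,\delta$, the scheme \eqref{scheme} reaches \eqref{DP} from every $u_0\in D$. Moreover, $n_\delta\le\delta^{-b}$, where $b$ depends only on $\tau$.

{\rm(b)} Let $\tau<1$ and $\dim H=\infty$. There is a continuous $F:H\to H$ satisfying \eqref{defect} such that the map \eqref{FT} sends $B(0,R/2)$ into itself and no point of $H$ satisfies \eqref{DP}.
\end{theorem}

\begin{proof}
Put $\eps=2\sigma\delta$ and assume that $\eps<R/4$.

(a) As in \eqref{Lrough}, $\Lambda_T(\theta)\le\eps^2/(1-\theta^2)$. Also $\|Tu-Tv\|^2-\|u-v\|^2\le2\eps\|Tu-Tv\|$, so $\Lambda_T(\theta)\le2\eps R$. Splitting the integral at $\theta=1-\eps/R$ gives
$$
\frac12\int_0^1\Lambda_T(\theta)\,d\theta\le\frac{\eps^2}4\ln\frac{2R}\eps+\eps^2 .
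$$
Choose $w\le w_*$ with $1+c_1w<\tau^2$. Let $m$ be the least integer with $\rho^m\le\sqrt w\,\eps/R$, and let $N=\lceil4^mR^2/\eps^2\rceil$. By \eqref{ms}, some $n<N$ satisfies
$$
\|F(u_n)-f\|^2\le(1+c_1w)\,\delta^2\Big(\frac14\ln\frac R{\sigma\delta}+3\Big).
$$
For small $\delta$ this implies \eqref{DP}. Since $m\le1+w^{-1}\ln(R/(\eps\sqrt w))$, we also have $N\le\delta^{-3-2/w}$ for small $\delta$.

(b) Put $k=1-4\eps/R$ and $\psi(x)=(k\sqrt x+\eps)^2$. Let $T$ be the map of Lemma \ref{lem2} for the function \eqref{psiN}. By the computation in Corollary \ref{cor}, for large $N$,
$$
\dis(T)^2\ge\mathcal I(\psi_N)\ge\frac{\eps^2}4\ln\frac R{4\eps}.
$$
For $\|u\|\le R/2$, \eqref{x1} and \eqref{Lrough} give
$$
\|Tu\|^2\le\frac{\eps R}8+\Big(\frac R2-\eps\Big)^2\le\frac{R^2}4 .
$$
The operator $F(u)=f+(u-Tu)/(2\sigma)$ satisfies \eqref{defect}. Its discrepancy is everywhere at least $\frac\delta2\big[\ln(R/(8\sigma\delta))\big]^{1/2}$, which exceeds the threshold in \eqref{DP} for small $\delta$.
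\end{proof}

\subsection{An algorithm of optimal cost}

Let $X$ satisfy \eqref{smooth}. The following algorithm gives up the sharp constant and reduces the number of evaluations. Its input consists of $T$, a point $u_0$, numbers $R>0$ and $\eps\ge0$, and an integer $L\ge1$ with $\eps\le2^{-L}R$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Put $s=0$, $S=T$, $z=u_0$.
\item If $s\ge L-3$, return $z$. Otherwise put
$$
\ell=\min\big(1+\lfloor s/16\rfloor,\,L-3-s\big),\qquad\eps'=\max\big(\eps,\,2^{-L-s/2}R\big).
$$
\item Starting from $z$, carry out the computation of Lemma \ref{lem5} with $S$, $2^{-s}R$, $\eps'$ in place of $T$, $R$, $\eps$. It yields $t$, $x$ and $Jx$.
\item Replace $z$ by $Jx$, $S$ by $tx+(1-t)S$, and $s$ by $s+\ell$. Go to step (2).
\end{enumerate}
In step (3), $t=2^{s+\ell+2}\eps'/R\le\frac12$, because $\eps'\le2^{-L}R$ and $s+\ell\le L-3$. So every point produced is a convex combination of $u_0$ and values of $T$. One evaluation of $S$ costs one evaluation of $T$.

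\begin{theorem}\label{thm4}
Algorithm 1 uses at most $c\,2^L$ evaluations of $T$. If $D\subset X$ is convex, $\diam D\le R$, $u_0\in D$, and $T:D\to D$ is $\eps$-nonexpansive, then its output $z$ satisfies
\begin{equation}\label{alg}
\|z-Tz\|\le cK\big(2^{-L}R+\eps L^{1/p}\big).
\end{equation}
\end{theorem}

\begin{proof}
For $L\le3$ both statements are trivial. Let $s_i,\ell_i,\eps_i$, $0\le i<i_*$, be the values of $s,\ell,\eps'$ in the successive rounds. The $s_i$ are distinct nonnegative integers. Round $i$ costs at most
$$
c\,16^{\ell_i}\,2^{-s_i}R/\eps_i\le c\,2^{s_i/4}\,2^{L-s_i/2}
$$
evaluations, whatever the map $T$. The sum of these numbers is at most $c\,2^L$.

Let $S_0=T,S_1,\dots,S_{i_*}$ be the successive maps $S$. All of them are $\eps$-nonexpansive. By Lemma \ref{lem5} there are convex sets $D=D_0\supset D_1\supset\dots\supset D_{i_*}\ni z$ such that $S_i(D_i)\subset D_i$, $\diam D_{i_*}\le2^{3-L}R$, and $\|S_{i+1}u-S_iu\|\le cK\eps_i\ell_i^{1/p}$ on $D_{i+1}$. Therefore
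$$
\|z-Tz\|\le2^{3-L}R+cK\,2^{-L}R\sum_i2^{-s_i/2}\ell_i+cK\eps\sum_i\ell_i^{1/p}.
$$
We have $\ell_i\le s_i+1\le L$, so the first sum is at most $c$. For $i<i_*-1$ we also have $s_{i+1}+1\ge\frac{17}{16}(s_i+1)$. So the second sum is at most $cL^{1/p}$.
\end{proof}

Suppose that $\eps\le R/2$ and that $n\ge2$ evaluations are allowed. Taking the largest admissible $L$, or returning $u_0$ if there is none, we obtain
\begin{equation}\label{algn}
\|z-Tz\|\le cK\Big(\frac Rn+\eps\ln^{1/p}\min\Big(n,\frac R\eps\Big)\Big).
\end{equation}

We now return to the setting of \cite{H}, allowing errors in the operator as well as in the data. No invariant set is assumed.

\begin{theorem}\label{thm5}
Let $X$ satisfy \eqref{smooth} with $p>1$, and let $F:X\to X$ be locally $\sigma$-inverse monotone. Assume that \eqref{eq} has a solution of norm at most $R_0$, where $R_0>0$, and put $\sigma=\sigma_{5R_0}$. Let $G_\delta$ be any maps with
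$$
\|G_\delta(u)-(F(u)-f)\|\le\delta,\qquad\|u\|\le5R_0 .
$$
Put $T=I-2\sigma G_\delta$, $\eps=4\sigma\delta$ and $t=\sqrt\delta$. Let $z$ be the result of $\lceil t^{-1}\ln(1/\delta)\rceil$ steps $u\mapsto(1-t)Tu$ from $u=0$. For $L=1,2,\dots$, apply Algorithm 1 to
$$
T_L=2^{-L}z+(1-2^{-L})T,
$$
with $z$, $2^{L+2}\eps$, $L+2$ in place of $u_0$, $R$, $L$. Stop at the first output $u_\delta$ with
\begin{equation}\label{DP2}
\|G_\delta(u_\delta)\|\le c_2K\delta\ln^{1/p}(1/\delta),
\end{equation}
where $c_2$ is a sufficiently large absolute constant.

Then $u_\delta$ exists for all small $\delta$, and it is found with $o(1/\delta)$ evaluations. As $\delta\to0$, it converges to a solution $y$ of \eqref{eq}. In a Hilbert space, $y$ is the minimal-norm solution.
\end{theorem}

\begin{proof}
The map $\widehat T=I-2\sigma(F-f)$ is nonexpansive on $B(0,5R_0)$, and $\|Tu-\widehat Tu\|\le\eps/2$ there. So $T$ is $\eps$-nonexpansive on this ball. If $y_0$ is a solution with $\|y_0\|\le R_0$, then $\widehat T$ maps $B(y_0,R_0)$ into itself. Let $V_t\in B(y_0,R_0)$ solve $V_t=(1-t)\widehat TV_t$.

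We use Reich's theorem \cite{R}. It states that, for a nonexpansive self-map of a bounded closed convex set containing $0$ in a uniformly smooth space, these points $V_t$ converge strongly to a fixed point $y$ as $t\to0$. Note that $F(V_t)+aV_t=f$ with $a=t/(2\sigma(1-t))$. So in a Hilbert space $y$ is the minimal-norm solution; see \cite[Lemma 2.2]{H}.

The $n$-th iterate of the first stage lies within $2R_0(1-t)^n+\eps/t$ of $V_t$. This follows by induction when $\eps/t\le R_0$, and it keeps the iterates in $B(0,5R_0)$. Hence
$$
r:=\|z-y\|\le2R_0\delta+4\sigma\sqrt\delta+\|V_t-y\|\to0,\qquad\delta\to0 .
$$
Let $L_*\ge1$ be the least integer with $2^{L_*}\eps\ge r$. Then $2^{L_*}\eps\le2r+2\eps$. For small $\delta$ and $L\le L_*$, the ball $D_L=B(y,r+2^L\eps)$ lies in $B(0,5R_0)$. It contains $z$ and is invariant under $T_L$, because
$$
\|T_Lu-y\|\le2^{-L}r+(1-2^{-L})\big(\|u-y\|+\eps/2\big).
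$$
Thus every output with $L\le L_*$ lies within $3r+2\eps$ of $y$.

For $L=L_*$ we have $\diam D_L\le2^{L+2}\eps$. By Theorem \ref{thm4} the output $u$ satisfies $\|u-T_Lu\|\le cK\eps L^{1/p}$. As in \eqref{r3}, $\|T_Lu-Tu\|\le2^{1-L}\|z-T_Lu\|\le8\eps$. Since $L_*\le\log_2(1/\delta)$ for small $\delta$, \eqref{DP2} holds at $L=L_*$ at the latest. Hence $u_\delta\to y$. The number of evaluations is $O(\delta^{-1/2}\ln(1/\delta))+O(2^{L_*})=o(1/\delta)$.
\end{proof}

\section{Examples in Lebesgue spaces}

We show that Theorem \ref{thm4} cannot be improved in $L^q(0,1)$. Put
$$
\kappa=\max(1/q,\,1/2)\quad\text{for }1\le q<\infty,\qquad\kappa=1\quad\text{for }q=\infty .
$$
By Remark \ref{remS}, $L^q$ satisfies \eqref{smooth} with $1/p=\kappa$. A \emph{span method} is one in which each evaluation point, and the output, lies in the linear span of $u_0$ and the values of $T$ returned so far. The coefficients may be chosen in any way. The schemes \eqref{hoang} and \eqref{scheme} and Algorithm 1 are of this kind.

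\begin{theorem}\label{thm6}
Let $1\le q\le\infty$ and $0<\eps\le R/2$. There are a convex set $D\subset L^q(0,1)$ with $\diam D\le R$ and a Lipschitz $\eps$-nonexpansive map $T:D\to D$ such that
\begin{equation}\label{low}
\dis(T)\ge c\,\eps\ln^\kappa(R/\eps).
\end{equation}
Moreover, consider all $\eps$-nonexpansive self-maps of convex subsets of $L^q(0,1)$ of diameter at most $R$. The smallest residual that a span method can guarantee for this class with $n\ge2$ evaluations is
\begin{equation}\label{minimax}
R/n+\eps\ln^\kappa(R/\eps),
\end{equation}
up to factors depending only on $q$.
\end{theorem}

\begin{proof}
Let $H$ be separable and infinite-dimensional. Lemma \ref{lem2} with $\psi(x)=1-e^{-4x}$ gives a map $S:H\to H$ with
$$
\|Su-Sv\|\le\min(2\|u-v\|,1),\qquad\|u-Su\|\ge c_0:=\sqrt{\mathcal I(\psi)}>0 .
$$
The closed convex hull $B$ of $S(H)$ has diameter at most $1$. On $E=H^m$ define
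$$
(Tx)_j=(1-4^{-j})x_j+S(4^{-j}x_j),\qquad1\le j\le m .
$$
This Lipschitz map sends $D=\prod_j4^jB$ into itself, and $\|(x-Tx)_j\|\ge c_0$ for all $x$ and $j$. For $1\le q\le2$, equip $E$ with the norm
$$
\|x\|_q=\Big(\sum_{i=1}^mN_i(x)^q\Big)^{1/q},\qquad N_i(x)=\Big(\sum_{j=i}^m4^{i-j}\|x_j\|^2\Big)^{1/2}.
$$
Then
\begin{equation}\label{l1}
\dis(T)\ge c_0m^{1/q},\qquad\diam D\le\sum_{i=1}^m\Big(\sum_{j=i}^m4^{i+j}\Big)^{1/2}\le3\cdot4^m .
\end{equation}

We claim that $T$ is $12$-nonexpansive, whatever $m$ is. Fix $x,x'\in E$, and put $t_j=\|x_j-x_j'\|$, $N_i=N_i(x-x')$ and $N_i'=N_i(Tx-Tx')$. We have
$$
\|(Tx-Tx')_j\|\le(1-4^{-j})t_j+\min(2\cdot4^{-j}t_j,1).
$$
Hence $\|(Tx-Tx')_j\|^2\le t_j^2+3\xi_j$, where $\xi_j=4^{-j}t_j^2$ if $t_j\le4^j$ and $\xi_j=0$ otherwise. Indices with $N_i=0$ can be omitted below, since for them $N_i'=\xi_i=0$. Using $N_i\ge2^{i-j}N_j$ for $j\ge i$, we obtain
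$$
N_i'-N_i\le\frac{N_i'^2-N_i^2}{2N_i}\le\frac32\sum_{j\ge i}4^{i-j}\frac{\xi_j}{N_i}\le\frac32\sum_{j\ge i}2^{i-j}\frac{\xi_j}{N_j}.
$$
The numbers $y_j=4^{-j}N_j$ satisfy $y_j\ge2y_{j+1}$. Since $t_j\le N_j$ and $\xi_j\le4^j$, we have $\xi_j/N_j\le\min(y_j,y_j^{-1})$. By \eqref{geo},
$$
\|Tx-Tx'\|_q-\|x-x'\|_q\le\sum_i(N_i'-N_i)_+\le3\sum_j\min(y_j,y_j^{-1})\le12 .
$$

Rescale by the factor $\eps/12$ and take $m=1+\lfloor\log_4(R/\eps)\rfloor$. By \eqref{l1} we get an $\eps$-nonexpansive self-map of a convex set of diameter at most $R$, with $\dis(T)\ge c\,\eps\ln^{1/q}(R/\eps)$.

The space $(E,\|\cdot\|_q)$ is isometric to a subspace of an $\ell^q$-sum of $m$ separable Hilbert spaces. Gaussian random variables embed a separable Hilbert space isometrically in $L^q(0,1)$ for every $q<\infty$. Placing the summands on disjoint intervals proves \eqref{low} for $q\le2$. For $2<q<\infty$ we embed the Hilbert space $(E,\|\cdot\|_2)$ instead. For $q=\infty$ we use $(E,\|\cdot\|_1)$, since every separable Banach space embeds isometrically in $\ell^\infty\subset L^\infty(0,1)$.

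The upper bound in \eqref{minimax} is \eqref{algn}. In view of \eqref{low}, it remains to show that the term $R/n$ is necessary. We recall the shift example used for exact evaluations; cf.\ Park and Ryu \cite{PR}. On the Euclidean cube $[0,1]^{n+1}$, which embeds in $L^q(0,1)$, take $u_0=0$ and the isometry
$$
Tx=(1-x_{n+1},x_1,\dots,x_n).
$$
After $n$ evaluations, the output $x$ of a span method has $x_{n+1}=0$. The coordinates of $Tx-x$ then add up to $1$, so $\|x-Tx\|\ge(n+1)^{-1/2}$. The cube has diameter $(n+1)^{1/2}$, and rescaling gives the lower bound $R/(n+1)$.
\end{proof}

In $\ell^\infty$ the same example arises from inexact evaluation of a nonexpansive map that has a fixed point.

\begin{theorem}\label{thm7}
Let $0<\eps\le R/2$. There are maps $\widehat T,T:\ell^\infty\to\ell^\infty$ and a point $u_0$ with the following properties. The map $\widehat T$ is nonexpansive and has a fixed point in $B(u_0,R)$, and $\|Tu-\widehat Tu\|\le\eps/2$ for all $u$. Every point $u$ produced from $u_0$ by a span method that evaluates $T$, after any number of steps, satisfies
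$$
\|u-\widehat Tu\|\ge c\,\eps\ln(R/\eps)-\eps/2 .
$$
\end{theorem}

\begin{proof}
Take the rescaled example above with $q=1$, and regard $E$ as a subspace of $\ell^\infty$. Let $\Pi:E\to D$ be the product of the metric projections onto the Hilbert factors of $D$. It does not increase the norm of any component of a difference. Replace $T$ by $T\Pi$. The new map $T:E\to D$ is $\eps$-nonexpansive. It still satisfies \eqref{low}, now on all of $E$, because $\|u-Tu\|\ge\|\Pi u-Tu\|$.

For $u\in\ell^\infty$, let $(\widehat Tu)_i$ be the point of the interval $[\inf_{x\in D}x_i,\sup_{x\in D}x_i]$ nearest to
$$
\inf_{v\in E}\big((Tv)_i+\|u-v\|\big)+\eps/2 .
$$
Here the subscript $i$ denotes a coordinate in $\ell^\infty$, and the infimum is McShane's extension formula. The map $\widehat T$ is nonexpansive. For $u\in E$ the infimum lies between $(Tu)_i-\eps$ and $(Tu)_i$, so $\|Tu-\widehat Tu\|\le\eps/2$. Outside $E$ put $T=\widehat T$.

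Choose $u_0\in D$. Then $\widehat T$ takes values in $B(u_0,R)$. By Soardi's theorem \cite{So}, a nonexpansive self-map of a closed ball in $\ell^\infty$ has a fixed point. A span method started at $u_0$ never leaves $E$, and the assertion follows from \eqref{low}.
\end{proof}

\end{document}
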